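# The Small Noise Gain in MTLL over the Kalman–Bucy Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider causal tracking of a scalar output of a controllable and observable linear Gaussian system whose Kalman–Bucy error is stationary and not differentiable. Lock is lost when the error leaves a given symmetric interval. We show that, as the noise tends to zero, the largest mean time to lose lock of any causal filter is asymptotically $G(\theta)$ times that of the Kalman–Bucy filter. Here $\theta$ is the share of the measurement noise in the quadratic variation of the Kalman–Bucy error, and $G$ is a universal function defined by a convex control problem. We prove that $1<G(\theta)<2$ for $0<\theta<1$, and that $G(\theta)=1+(1-2/\pi)\theta+o(\theta)$ as $\theta\to0$. For a differentiable output ($\theta=1$) the gain is exactly $2$, and an explicit relay filter attains it.

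## 1 Introduction

For linear systems with Gaussian noise, the usual optimality criteria of filtering agree. The Kalman–Bucy (KB) filter minimizes the mean square error [2], maximizes the a posteriori density, and is the minimum noise energy (MNE) filter [3]. In tracking and synchronization one wants instead to maximize the mean time to lose lock (MTLL), the mean time until the error leaves a given region. This criterion depends on the whole error trajectory, so it need not agree with the others.

The MTLL of particular phase estimators was studied in [4], [5]. The maximization of exit times by control was treated on the logarithmic scale in [7], [8]. Zeitouni and Zakai [6] studied the closely related problem of tracking with a sensor that is linear inside an aperture. Fischler and Schuss [1] posed the problem of maximizing the MTLL over all causal filters. From a matched asymptotic solution of Zakai's equation with absorbing boundaries, they concluded that the MNE filter is asymptotically optimal. Their argument centers the lock window on the peak of the outer solution. Lock is lost, however, in the boundary layer, and the layer depends on how the window has moved. This leads us to ask how much a filter can gain by controlling the boundary layer.

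For the KB filter the layer is described by Pickands' constant [9]. Such constants have been represented [10], [12], compared [11], and expanded about Brownian motion [13], [14], and we use ideas from this literature. There the process is given, whereas here the constant has to be minimized over causal controls.

In this paper we find the optimal MTLL for linear systems and an interval lock domain, up to a factor $1+o(1)$. To our knowledge its pre-exponential factor was not known. The KB filter has the optimal exponent, but its MTLL is short of the optimum by a constant factor in every nondegenerate time-invariant linear case of the model of [1]. For differentiable signals, such as integrated Brownian motion, the factor is $2$. It is recovered by following the KB estimate with the bang-bang law known from bounded velocity control [15].

## 2 Formulation

The signal and the measurements are

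$$d\mathbf x=A\mathbf x\,dt+\varepsilon S\,d\mathbf w,\qquad d\mathbf y=H\mathbf x\,dt+\varepsilon\,d\boldsymbol\nu, \tag{1}$$

where $\mathbf w,\boldsymbol\nu$ are independent standard vector Brownian motions, $(A,S)$ is controllable, and $(A,H)$ is observable. Let $\Sigma>0$ solve

$$A\Sigma+\Sigma A^T+SS^T-\Sigma H^TH\Sigma=0, \tag{2}$$

and let $\mathbf x(0)\sim N(0,\varepsilon^2\Sigma)$ be independent of the noises. The KB estimate $\mathbf m$ and the innovation $\mathbf I$ are given by

$$d\mathbf m=A\mathbf m\,dt+\Sigma H^Td\mathbf I,\qquad d\mathbf I=d\mathbf y-H\mathbf m\,dt,\qquad \mathbf m(0)=0 .$$

We track an output $\mathbf c^T\mathbf x$. A *filter* is any continuous real process $\hat z$ adapted to the filtration $\mathcal Y_t$ of the measurements. It may be nonlinear and may depend on $\varepsilon$. For fixed $a>0$, it loses lock at

$$\tau=\inf\{t:\ |\mathbf c^T\mathbf x(t)-\hat z(t)|\ge a\}.$$

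Its MTLL is $E\tau$, which is the mean of the conditional MTLL of [1]. The choice $\hat z=\mathbf c^T\mathbf m$ gives $\tau_{KB}$. With $\varphi$ the standard normal density, set

$$\gamma=\frac{|S^T\mathbf c|^2+|H\Sigma\mathbf c|^2}{\mathbf c^T\Sigma\mathbf c},\quad
\theta=\frac{|H\Sigma\mathbf c|^2}{|S^T\mathbf c|^2+|H\Sigma\mathbf c|^2},\quad
u=\frac a{\varepsilon\sqrt{\mathbf c^T\Sigma\mathbf c}},\quad \Lambda=\gamma u\varphi(u).$$

We assume $\gamma>0$, which says that the KB error is not differentiable. This holds whenever $\mathbf c^T\mathbf x$ is one of the measured variables. The output itself is differentiable exactly when $S^T\mathbf c=0$, that is, when $\theta=1$.

The boundary layer will lead to the following problem, which involves only $\theta$. Under a probability $P$, let $M$ and $B$ be independent Brownian motions with variances $(1-\theta)t$ and $\theta t$. Let $P_\pm$ have density $e^{\pm B_t-\theta t/2}$ on events up to time $t$, so that $B$ acquires the drift $\pm\theta$. A *control* is a right-continuous process $\xi$ with left limits, adapted to $B$. Put

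$$X^\pm_t=\pm(M_t-B_t)+(\theta-\tfrac12)t,\qquad
J_T(\xi)=\sum_\pm E_\pm\sup_{0\le t\le T}e^{X^\pm_t\mp\xi_t}, \tag{3}$$

$$V(T)=\inf_\xi J_T(\xi),\qquad R(\theta)=\lim_{T\to\infty}\frac{V(T)}T,\qquad G(\theta)=\frac1{R(\theta)} . \tag{4}$$

The two signs correspond to the two edges of the window, and $\xi$ is the scaled offset of the filter from the KB estimate. Under the above assumptions we prove three statements.

**(A)** *As $\varepsilon\to0$,*
$$\Lambda\,E\tau_{KB}\to1,\qquad \Lambda\,\sup_{\hat z}E\tau\to G(\theta).$$

**(B)** *If $\theta=1$, then $G=2$, and the relay filter*
$$\frac{d\hat z}{dt}=\mathbf c^TA\mathbf m+\frac{\gamma a}2\,(1+u^{-1/2})\operatorname{sgn}(\mathbf c^T\mathbf m-\hat z),\qquad \hat z(0)=0, \tag{5}$$
*satisfies $\Lambda E\tau\to2$. It is therefore asymptotically optimal among all filters.*

**(C)** *We have $G(0)=1$, $\ 1<G(\theta)<2$ for $0<\theta<1$, and $G(\theta)\to2$ as $\theta\to1$. As $\theta\to0$,*
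$$G(\theta)=1+\Big(1-\frac2\pi\Big)\theta+o(\theta). \tag{6}$$

Below, $N$ is a standard normal variable, and $c,C$ are positive constants that may change from line to line.

## 3 The boundary layer problem

Under $P_\pm$, the process $X^\pm$ is a standard Brownian motion with drift $-1/2$. Hence $J_T(0)=2h(T)$, where $h(T)=E_\pm\max_{[0,T]}e^{X^\pm}$. The reflection principle gives

$$h(0)=1,\qquad h'(T)=E\big(\tfrac12+N/\sqrt T\big)^+\downarrow\tfrac12\quad(T\to\infty). \tag{7}$$

We often use the probability $P^t_\pm=e^{X_t^\pm}P_\pm$. On events up to time $t$,

$$dP^t_\pm=e^{\pm M_t-(1-\theta)t/2}\,dP. \tag{8}$$

Thus, for either sign, the path of $B$ up to time $t$ has the same law under $P^t_\pm$ as under $P$. Moreover, $X^\pm_{t+s}-X^\pm_t$ and $X^\pm_{t-s}-X^\pm_t$ are independent Brownian motions in $s$ with drift $-1/2$.

Restarting a control at time $T_1$ and using $E_\pm e^{X^\pm_{T_1}}=1$ gives $V(T_1+T_2)\le V(T_1)+V(T_2)$. So the limit in (4) exists and equals $\inf_TV(T)/T\le1$. Independent randomization of a control cannot lower $V$, as one sees by conditioning on it. Clipping a control to $[-k,k]$ raises its cost by at most $e^{-k}J_T(0)$, so bounded controls suffice.

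For $\theta=0$ the controls are deterministic, and the inequality $\sup e^{X-\xi}+\sup e^{X+\xi}\ge2\sup e^X$ gives $R(0)=1$.

We show first that

$$R(\theta)\ge\tfrac12,\quad\text{with strict inequality for }\theta<1. \tag{9}$$

The first assertion is a form of Lévy's symmetrization argument in reversed time. Write $X=X^+$, and define a random measure on $[0,T]$ by $\mu[t,T]=\max_{[t,T]}e^X$. It is carried by the times at which $\mu[t,T]=e^{X_t}$, so $\mu(D)\le\sup_De^X$ for every Borel set $D$. If an event $F$ is determined by $B$ up to time $t$, then (8) gives $E_+(1_F\,\mu[t,T])=P(F)h(T-t)$. Controls are predictable in the Brownian filtration, so a monotone class argument and (7) give

$$E_+\mu\{t:\xi_t\le\delta\}\ge\frac12\int_0^TP(\xi_t\le\delta)\,dt .$$

On the other hand, $\mu\{t:\xi_t\le\delta\}\le\min(e^\delta\sup e^{X-\xi},\ \sup e^X)$. We add the corresponding bounds for the other sign. Taking $\delta>0$, and then $\delta=0$, we obtain

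$$J_T(\xi)\ge\frac{e^{-\delta}}2\int_0^T\big(1+P(|\xi_t|\le\delta)\big)\,dt, \tag{10}$$

$$J_T(\xi)\ge\frac T2+\sum_\pm E_\pm\big(\sup e^{X^\pm\mp\xi}-\sup e^{X^\pm}\big)^+ . \tag{11}$$

In particular $R\ge1/2$.

Now let $\theta<1$ and $\delta=1/10$. As in [10], we average over $t$ with the weight $e^{X_t}/\int_0^Te^{X_s}ds$. This shows that the term with the plus sign in (11) is at least

$$\int_0^TE_+^t\left[1_{\{\xi_t<-\delta\}}\frac{(e^\delta-\sup_se^{Z_s})^+}{\int e^{Z_s}ds}\right]dt,\qquad Z_s=X_{t+s}-X_t .$$

Extending $Z$ to the whole line only decreases the ratio. Then $Z=Z^M+Z^B$, where the two summands are two-sided Brownian motions with variances $(1-\theta)|s|$ and $\theta|s|$ and means $-(1-\theta)|s|/2$ and $-\theta|s|/2$. The process $Z^M$ is independent of $(Z^B,\xi_t)$.

Since $\theta<1$, almost surely the event $\sup Z<\delta$ has positive probability given $Z^B$. The conditional mean of the ratio is therefore a positive random variable, whose law does not depend on $t$, $T$ or $\xi$. Its integral over any event of probability at least $1/4$ is at least some $c(\theta)>0$. The same holds for the other sign.

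Consequently, if $P(|\xi_t|>\delta)\ge1/2$ on at least half of $[0,T]$, then (11) gives $J_T\ge(1+c(\theta))T/2$. Otherwise (10) gives $J_T\ge\frac58e^{-1/10}T>0.56\,T$. This proves (9).

Next we show that

$$R(\theta)<1\quad\text{for }\theta>0. \tag{12}$$

We use a comparison of Slepian–Kahane type (cf. [11]). For a centered Gaussian vector $U$, the quantity $E\max_ie^{U_i-\operatorname{Var}U_i/2}$ is nondecreasing in the numbers $v_{ij}=\operatorname{Var}(U_i-U_j)$. Indeed, $F(x)=(\sum_ie^{px_i})^{1/p}$, $p>1$, satisfies $F_{ij}\le0$ for $i\ne j$ and $\sum_jF_{ij}=F_i$. Along a linear interpolation of covariances, the derivative of $EF(U-\operatorname{Var}U/2)$ is therefore $-\frac14\sum\dot v_{ij}EF_{ij}$. This is nonnegative when all $\dot v_{ij}\ge0$, and we let $p\to\infty$.

Extend $B$ independently to negative times and take $\xi_t=-\frac12(B_t-B_{t-d})$. Put $\beta=\theta d/2$ and assume $\beta\le1$. By (8), $E_\pm e^{X^\pm_t\mp\xi_t}=e^{\beta/4}$. An increment of $X^\pm\mp\xi$ over a time $s$ has variance

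$$\max\{(1-\theta/2)s,\ s-\beta\}.$$

This is at most $\phi(t+s)-\phi(t)$, where $\phi(t)=(1-\theta/2)t+\beta\lfloor t/d\rfloor$. For $T=nd$ the comparison gives

$$J_T(\xi)\le2e^{\beta/4}E_+\sup_{\phi([0,T])}e^X .$$

The set $\phi([0,T])$ is $[0,T]$ with $n$ gaps of length $\beta$ removed. By (8), applied at its left end, the removal of a single gap lowers $E_+\sup e^X$ by

$$E\big(e^{\bar b}-\max(e^{\eta},e^{b+\eta'})\big)^+ .$$

Here $b$ and $\bar b$ are the final value and the maximum of the increment of $X$ across the gap. The variables $\eta,\eta'\ge0$ are the maxima of the increments going outward from its two ends. They are independent of each other and of $(b,\bar b)$, and are stochastically smaller than a unit exponential variable. The event $\{\bar b\ge2\sqrt\beta,\ b\le0,\ \eta,\eta'\le\sqrt\beta\}$ has probability at least $c\beta$, so the decrease is at least $c\beta^{3/2}$.

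On any path, at most one gap changes the supremum when removed alone. Removing all of them therefore lowers the mean by at least $nc\beta^{3/2}$. Hence $R\le e^{\beta/4}(1-c\theta\sqrt\beta)$, and a small $\beta$ gives (12).

## 4 The MTLL for small noise

By scaling $\mathbf x$, $\mathbf y$, $\mathbf c$ and time, we may take $\varepsilon=1$, $\mathbf c^T\Sigma\mathbf c=1$ and $\gamma=1$. The lock domain becomes $(-u,u)$, with $u\to\infty$. The error $\mathbf e=\mathbf x-\mathbf m$ is a stationary Gauss–Markov process with covariance $\Sigma$, and

$$d\mathbf e=A\mathbf e\,dt+S\,d\mathbf w-\Sigma H^Td\mathbf I,\qquad d\mathbf I=H\mathbf e\,dt+d\boldsymbol\nu . \tag{13}$$

The innovation is a standard Brownian motion that generates $\mathcal Y_t$, and $\mathbf e(t)$ is independent of $\mathcal Y_t$. Equation (2) gives $\mathbf c^TA\Sigma\mathbf c=\theta-\frac12$. So the correlation function of $e=\mathbf c^T\mathbf e$ satisfies $r(t)=1-|t|/2+O(t^2)$. It tends to zero at infinity, and therefore $|r(t)|<1$ for $t\ne0$.

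For such a process, Pickands' theorem [9] states that $\Pr\{\max_{[0,l]}e\ge u\}\sim l\Lambda/2$ for each fixed $l>0$. It follows that for fixed real $k$,

$$\Pr\Big\{\max_{[0,l]}|e|\ge u+k/u\Big\}\sim e^{-k}l\Lambda\qquad\text{if }l\sim u^4 . \tag{14}$$

To see this, apply Bonferroni's inequalities to the exceedances of $e$ and $-e$ on unit intervals. Two adjacent events of the same sign have joint probability $o(\Lambda)$, by the cases $l=1,2$ of the theorem. For all other pairs the correlations are bounded away from $1$, so Borell's inequality bounds the joint probability by $e^{-(1+c)u^2/2}$. There are only $O(u^8)$ pairs.

We now derive (3). Fix $T$ and $k$, and let $\xi$ be a nonanticipating functional of $\tilde{\mathbf I}(s)=u\mathbf I(s/u^2)$, right-continuous with left limits, with $|\xi|\le k$. We regard it as a control for $B=(H\Sigma\mathbf c)^T\tilde{\mathbf I}$, randomized by the components of $\tilde{\mathbf I}$ orthogonal to $H\Sigma\mathbf c$. We claim that, *uniformly in $\xi$*,

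$$\Pr\Big\{\sup_{s\le T}|e(s/u^2)-\xi_s/u|\ge u\Big\}=\frac{\Lambda}{u^2}\,\big(J_T(\xi)+o(1)\big). \tag{15}$$

Indeed, condition on $e(0)=u-z/u>0$. The density of $z$ is $\Lambda u^{-2}e^{z-z^2/2u^2}$. For fixed $z$, we have $\sup_{s\le T}|\mathbf e(s/u^2)/u-\Sigma\mathbf c|\to0$ in $L^2$. Put $M_s=u\,\mathbf c^TS\mathbf w(s/u^2)$. Then (13) gives

$$u\big(e(s/u^2)-e(0)\big)=M_s-B_s+(\theta-\tfrac12)s+o(1),$$

uniformly in $s\le T$, in probability.

The drift of $\tilde{\mathbf I}$ is $H\mathbf e/u$. Compare the conditional law of $(M,\tilde{\mathbf I})$ with the law in which this drift is the constant $H\Sigma\mathbf c$. By Girsanov's theorem, the relative entropy is at most $\frac12E\int_0^T|H(\mathbf e/u-\Sigma\mathbf c)|^2ds\to0$. The laws thus converge in total variation, and in the limit $(M,B)$ has the law $P_+$. An exit through the lower edge has conditional probability $o(1)$. Hence, for every $\delta>0$, the conditional probability of the event in (15) lies between the two numbers

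$$P_+\{\sup(X^+-\xi)>z\pm\delta\}\mp o(1),$$

where $o(1)$ does not depend on $\xi$.

To integrate over $z$, note that $u\big(e(s/u^2)-r(s/u^2)e(0)\big)$ is a centered Gaussian process independent of $e(0)$, whose increments have variance at most $C|s-s'|$. By Borell's inequality, the conditional probability is at most $Ce^{-c(z-k)^2}$ for $z\ge k$. So dominated convergence applies. Since $\int e^zP(Y>z)\,dz=Ee^Y$, letting $\delta\to0$ gives the plus term of (3). The case $e(0)<0$ gives the minus term, and (15) follows.

Put $L=u^4$ and $\ell=u^3$. Next we show that

$$\inf_{\hat z}\Pr\{\tau\le L\}\ge(R-o(1))L\Lambda . \tag{16}$$

Clip the offset $\hat z-\mathbf c^T\mathbf m$ of a given filter to $[-k/u,k/u]$. Divide $[0,L]$ into blocks of length $T/u^2$, discarding a remainder. Let $D_j$ be the event that the error of the clipped filter reaches modulus $u$ in block $j$. If this happens at a time when $|e|<u+k/u$, the original filter is also out of lock at that time. So by (14),

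$$\Pr\{\tau\le L\}\ge\Pr\Big(\bigcup D_j\Big)-(e^{-k}+o(1))L\Lambda .$$

The event $D_j$ is contained in the event $D_j'$ that $|e|$ reaches $u-k/u$ in block $j$. Since $(n-1)^+$ is increasing in $n$,

$$\sum\Pr(D_j)-\Pr\Big(\bigcup D_j\Big)\le\sum\Pr(D_j')-\Pr\Big(\bigcup D_j'\Big)
\le e^k\Big(\frac{2h(T)}T-1+o(1)\Big)L\Lambda .$$

The last step uses (14), and (15) with $\xi=0$ at the level $u-k/u$. Conditioning on the measurements before block $j$ and using (15), we also have $\Pr(D_j)\ge\Lambda u^{-2}(V(T)-o(1))$. As $V(T)\ge RT$, we obtain, uniformly over filters,

$$\frac{\Pr\{\tau\le L\}}{L\Lambda}\ge R-e^k\Big(\frac{2h(T)}T-1\Big)-e^{-k}-o(1).$$

Letting $T\to\infty$ and then $k\to\infty$ proves (16).

To pass to the MTLL, let $\mathcal F_t$ be the filtration of $(\mathbf x,\mathbf y)$, and put $\mathcal G=\mathcal F_t\vee\mathcal Y_{t+\ell}$. Given $\mathcal G$, the state $\mathbf x(t+\ell)$ is Gaussian with some mean $\mathbf m'$. Its covariance $\Sigma_\ell$ solves the differential Riccati equation from $\Sigma_0=0$. Controllability and observability give $|\Sigma_\ell-\Sigma|\le Ce^{-c\ell}$ [2], [16].

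Subtract the $\mathcal G$-measurable trajectory $e^{As}\mathbf m'$ from the signal, and its contributions from the measurements and the filter. What remains is the original problem with the initial law $N(0,\Sigma_\ell)$, which is within $Ce^{-c\ell}$ of $N(0,\Sigma)$ in total variation. Hence, given $\mathcal G$, every filter is out of lock somewhere in $[t+\ell,t+\ell+L]$ with probability at least $(R-o(1))L\Lambda$. Summing a geometric series, we find

$$\sup_{\hat z}E\tau\le\frac{L+\ell}{(R-o(1))L\Lambda}=\frac{G+o(1)}\Lambda . \tag{17}$$

For the KB filter, Anderson's inequality shows that the conditional exit probability is least when the conditional mean of $\mathbf e(t+\ell)$ is zero. The same argument with (14) then gives $\Lambda E\tau_{KB}\le1+o(1)$.

For the converse, suppose that a family of filters has the following two properties.

(i) On every interval of length $l\ge\ell$, the error reaches modulus $u$ with probability at most $(\varrho+o(1))l\Lambda$.

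(ii) If $F\in\mathcal F_t$ and $F'$ is determined by the error after time $t+2\ell$, then $|\Pr(F\cap F')-\Pr(F)\Pr(F')|\le Ce^{-c\ell}$.

Cover $[0,s/\Lambda]$ by $n\sim s/(L\Lambda)$ intervals of length $L$ alternating with gaps of length $2\ell$. Then

$$\Pr\{\Lambda\tau>s\}\ge\big(1-(\varrho+o(1))L\Lambda\big)^n-nCe^{-c\ell}-O(n\ell\Lambda)\to e^{-\varrho s},$$

and Fatou's lemma gives

$$\liminf\Lambda E\tau\ge1/\varrho . \tag{18}$$

To check (ii), note that the conditional mean of $\mathbf e(t+\ell)$ given $\mathcal G$ has covariance $\Sigma-\Sigma_\ell$. Therefore

$$E\,\big\|\operatorname{Law}(\mathbf e(t+\ell)\mid\mathcal G)-N(0,\Sigma)\big\|_{TV}\le Ce^{-c\ell}. \tag{19}$$

Now take a bounded control $\xi$ on $[0,T]$. On each block of length $T/u^2$, use the offset $\xi/u$, computed from the increments of the innovation in that block. By (15), property (i) holds with $\varrho=J_T(\xi)/T$. The error after time $t+2\ell$ depends only on $\mathbf e(t+\ell)$ and on later increments of the noises, so (19) gives (ii).

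This offset may have jumps, and we read "reaches modulus $u$" as a statement about the supremum. To obtain a continuous filter, replace the offset by its average over $[t-\delta,t]$, extending it as a constant to negative times. If the supremum of the error on a compact interval is less than $u$, it remains so for small $\delta$, by the uniform continuity of $e$. By Fatou's lemma, nothing is lost as $\delta\to0$.

The choice $\xi=0$ with $T\to\infty$ gives $\liminf\Lambda E\tau_{KB}\ge1$. Taking $J_T(\xi)/T$ close to $R$ gives the converse of (17). This proves (A).

### 4.1 The optimal filter for a differentiable signal

Let $\theta=1$ and $v=u+\sqrt u$. The offset $\zeta=\hat z-\mathbf c^T\mathbf m$ of the filter (5) satisfies

$$d\zeta=-\tfrac v2\operatorname{sgn}\zeta\,dt-(H\Sigma\mathbf c)^Td\mathbf I,\qquad\zeta(0)=0 .$$

The drift is bounded and the noise is a standard Brownian motion, so there is a unique strong solution [17]. The process $|\zeta|$ is a reflected Brownian motion with drift $-v/2$, started at $0$. Hence $|\zeta(t)|$ is stochastically smaller than an exponential variable of rate $v$, and

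$$Ee^{u|\zeta(t)|}\le\frac v{v-u}=O(\sqrt u),\qquad Ee^{v|\zeta(t)|/2}\le2 . \tag{20}$$

The process $v\zeta(s/v^2)$ does not depend on $v$ in law, and has the invariant density $\frac12e^{-|x|}$. The Lyapunov function $e^{|x|/2}$ shows that, started at $x$, it is within $Ce^{|x|/2-cs}$ of equilibrium in total variation at time $s$ [18]. In particular, $Ee^{-u|\zeta(t)|}\to1/2$ uniformly in $t\ge1$.

Since $S^T\mathbf c=0$, the error $e-\zeta$ of the relay filter is locally Lipschitz, with derivative $\mathbf c^TA\mathbf e+\frac v2\operatorname{sgn}\zeta$. At a fixed time we can write $\mathbf c^TA\mathbf e=e/2+s_0N$, where $s_0\ge0$ is a constant and $e,N,\zeta$ are independent.

We use Rice's argument. If the error rises from below $u-\delta$ to $u$, the integral of the positive part of its derivative over the times spent in $(u-\delta,u)$ is at least $\delta$. Take expectations, divide by $\delta$, let $\delta\to0$, and do the same at $-u$. The probability of being out of lock somewhere in $[t_1,t_2]$ is then at most

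$$\Pr\{|e(t_1)-\zeta(t_1)|\ge u\}+\int_{t_1}^{t_2}\iota(t)\,dt,$$

where, with $\psi(x)=E(x+s_0N)^+\le x^++s_0$,

$$\begin{aligned}\iota(t)&=E\Big[\varphi(u+|\zeta|)\,\psi\Big(\frac{u+v+|\zeta|}2\Big)+\varphi(u-|\zeta|)\,\psi\Big(\frac{u-v-|\zeta|}2\Big)\Big]\\
&\le\varphi(u)\Big[(v+1+s_0)\,Ee^{-u|\zeta|}+s_0\,Ee^{u|\zeta|}\Big].\end{aligned}$$

Thus $\iota(t)\le C\Lambda$ for all $t$, and $\iota(t)\le(\frac12+o(1))\Lambda$ for $t\ge1$. By Chernoff's bound and (20), the initial term is at most $2e^{-u^2/2}Ee^{u|\zeta|}=o(\Lambda)$. So (i) holds with $\varrho=1/2$.

To verify (ii), use (19) to replace $\mathbf e(t+\ell)$ by an $N(0,\Sigma)$ vector independent of $\mathcal G$. After this replacement, the innovation from time $t+\ell$ on is a Brownian motion independent of $\mathcal G$. Also $\mathbf e(t+2\ell)\sim N(0,\Sigma)$ is independent of $\mathcal G$ and $\zeta(t+2\ell)$ jointly. By (20) and the ergodicity bound, the conditional law of $\zeta(t+2\ell)$ is within $Ce^{-c\ell}$ of equilibrium in mean total variation. Since $(\mathbf e,\zeta)$ is Markov, (ii) follows.

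Now (18) gives $\liminf\Lambda E\tau\ge2$ for the relay filter, while (17) and (9) give $\limsup\Lambda E\tau\le G(1)\le2$. This proves (B).

Finally, write $M$ and $B$ as multiples of standard Brownian motions. For a fixed bounded control, $J_T$ is then continuous in $\theta\in(0,1]$. So $R$ is upper semicontinuous there. Together with (9) and $R(1)=1/2$, this gives $G(\theta)\to2$ as $\theta\to1$. Of (C), only (6) remains to be proved.

## 5 Asymptotic solution of the boundary layer problem

We need some facts about moving boundaries. Let $W$ be a standard Brownian motion and let $q\in C^1$, with $q(0)=0$. Let $\tau_z$ be the first time that $W_s-s/2+q(s)$ reaches $z>0$, and put

$$\Theta_t(q)=\lim_{z\downarrow0}\frac{P(\tau_z>t)}{2z},\qquad\Theta_\infty(q)=\lim_{t\to\infty}\Theta_t(q).$$

By Girsanov's theorem,

$$\frac{P(\tau_z>t)}z=E\Big[\rho_t^{-1}\exp\Big(\int_0^t(\tfrac12-\dot q)\,d\rho-\tfrac12\int_0^t(\tfrac12-\dot q)^2ds\Big)\Big],$$

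where $\rho$ is a three-dimensional Bessel process started at $z$. The right side is jointly continuous in $z\ge0$, $t>0$ and $q\in C^1$, because $\rho_t^{-1}$ is locally bounded in $L^2$ and $\int_0^tds/\rho_s$ has all exponential moments. So the first limit exists, locally uniformly. The second exists by monotonicity.

If $|q(s)|\le Ds$ for all $s$, comparison with straight boundaries gives

$$E\big(\tfrac12-D+N/\sqrt t\big)^+\le\Theta_t(q)\le E\big(\tfrac12+D+N/\sqrt t\big)^+,\qquad|2\Theta_\infty(q)-1|\le2D. \tag{21}$$

Let $\Pi(ds)=-2h''(s)\,ds=(2\pi s^3)^{-1/2}e^{-s/8}ds$. We show that if $|q_\delta(s)|\le C\delta s$ and $q_\delta/\delta\to q$ locally uniformly as $\delta\to0$, then

$$\frac{2\Theta_\infty(q_\delta)-1}\delta\to-\int_0^\infty q\,d\Pi . \tag{22}$$

Indeed, consider a boundary with $D\le1/100$, and let $z\le1$. On the event $\{s<\tau_z<\infty\}$, the process $\rho'_t=z-W_t+(\frac12+D)t$ is positive up to time $s$, and $\rho'_t-2Dt$ is nonpositive at some later time. Given the past, the latter has probability at most $e^{Ds-\rho'_s/2}$. Changing the measure by $e^{W_s/2-s/8}$ gives $\rho'$ the drift $D$, and we obtain

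$$P(s<\tau_z<\infty)\le Cz(s^{-1/2}+D)e^{-s/8+Ds/2}\le Czs^{-1/2}e^{-s/10}. \tag{23}$$

Under the measure with density $e^{W_s-s/2}$ the boundary is reached almost surely. Hence $E[e^{z-q(\tau_z)};\tau_z<\infty]=1$, that is,

$$P(\tau_z=\infty)=1-e^{-z}+E\big[e^{-q(\tau_z)}-1;\ \tau_z<\infty\big].$$

Divide by $z$ and let $z\to0$. Uniform integrability follows from (23) and $|e^{-q(s)}-1|\le Dse^{Ds}$. The result is

$$2\Theta_\infty(q)=1+\int(e^{-q}-1)\,d\Pi_q,\qquad\Pi_q(s,\infty)=2\big(\Theta_s(q)-\Theta_\infty(q)\big).$$

By (21) and (7), $\Pi_{q_\delta}\to\Pi$ vaguely, and (23) bounds the tails uniformly. This proves (22).

Now let $Y_t=W_t-t/2+f(t)$ with $f\in C^1[0,T]$. Write $\overleftarrow\Theta(t)=\Theta_t(f(t-\cdot)-f(t))$ and $\overrightarrow\Theta(t)=\Theta_{T-t}(f(t+\cdot)-f(t))$. Then

$$E\max_{[0,T]}e^Y=\int_0^T2e^f\,\overleftarrow\Theta\,\overrightarrow\Theta\,dt
=e^{f(0)}+\int_0^Te^f\,\overleftarrow\Theta\,dt=e^{f(T)}+\int_0^Te^f\,\overrightarrow\Theta\,dt. \tag{24}$$

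Moreover, the first integrand is the density of the time of the maximum under the weight $\max e^Y$. (For related discrete identities see [12].)

To prove this, change the measure by $e^{W_t-t/2}$ and cut the path at $t$ and $t+\delta$. Define $b,\bar b,\eta,\eta'$ for the interval $[t,t+\delta]$ as for a gap in Section 3. Consider the weight of a maximum in $[t,t+\delta]$, the increment of $E\max_{[0,t]}e^Y$, and the decrement of $E\max_{[t,T]}e^Y$. They equal $e^{f(t)}$ times, respectively,

$$\begin{aligned}
E[e^{\bar b};\ \eta<\bar b,\ \eta'<\bar b-b]&\sim4\overleftarrow\Theta\,\overrightarrow\Theta\,E\bar b(\bar b-b),\\
E(e^{\bar b}-e^\eta)^+&\sim\overleftarrow\Theta\,E\bar b^2,\\
E(e^{\bar b}-e^{b+\eta'})^+&\sim\overrightarrow\Theta\,E(\bar b-b)^2 .
\end{aligned}$$

As $\delta\to0$, each of $Eb^2$, $E\bar b^2$ and $E(\bar b-b)^2$ is asymptotic to $\delta$, so $E\bar b(\bar b-b)\sim\delta/2$. The maximum is almost surely attained at a unique interior time, and (24) follows.

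We return to (3), and rescale time so that $M=W$ and $B$ has variance $\kappa t$, where $\kappa=\theta/(1-\theta)$. The optimal cost per unit of the new time is $\tilde R=R/(1-\theta)$. Therefore (6) is equivalent to

$$\tilde R=1+\frac2\pi\kappa+o(\kappa). \tag{25}$$

We use linear controls, and then show by duality that no control does better to this order. Set

$$\lambda(\omega)=\int(1-e^{-i\omega s})\,\Pi(ds)=\frac{\sqrt{1+8i\omega}-1}2,\qquad\chi=1+2\operatorname{Re}\lambda,$$

$$K_*(p)=\exp\Big(-\frac1{2\pi}\int_{\mathbb R}\frac{p\log\chi(\omega)}{p^2+\omega^2}\,d\omega\Big),\qquad\operatorname{Re}p>0 .$$

This is the Wiener–Hopf factor with $|K_*(i\omega)|^2=1/\chi(\omega)$. It extends analytically across the imaginary axis, with $K_*(0)=1$ and $1\le|1/K_*(p)|\le|1+8p|^{1/4}$. Fix $n\ge1$ and put $K(p)=K_*(p)(1+p/n)^{-2}$.

Extend $B$ independently to negative times, where it has no drift under $P_\pm$. Let $\xi$ be the output of the causal linear system with transfer function $(K(p)-1)/p$, driven by $\dot B$. Then $g=B+\xi$ is $C^1$, since its derivative has transfer function $K$ and $\int\omega^2|K|^2d\omega<\infty$. We have

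$$X^\pm_t\mp\xi_t=\pm W_t-t/2+f_\pm(t),\qquad f_\pm(t)=\kappa t/2\mp g(t).$$

The increments of $B$ about time $t$ under $e^{f_\pm(t)}P_\pm$ are distributed like the increments about time $0$ under $e^{\mp\xi_0}P_\pm$. Define

$$\overleftarrow a_\pm=2\Theta_\infty\big(f_\pm(-\,\cdot)-f_\pm(0)\big)-1,\qquad
\overrightarrow a_\pm=2\Theta_\infty\big(f_\pm(\cdot)-f_\pm(0)\big)-1 .$$

Realize $P_\pm$ by $B_t=\sqrt\kappa\,\bar B_t\pm\kappa t^+$, with $\bar B$ a standard two-sided Brownian motion. Let $\bar\xi,\bar g$ be the processes driven by $\bar B$. Then

$$f_\pm(s)-f_\pm(0)=\mp\sqrt\kappa\,(\bar g(s)-\bar g(0))+O(\kappa|s|).$$

The variable $\sup_{s\ne0}|\bar g(s)-\bar g(0)|/|s|$ has all moments, by the maximal ergodic inequality. Hence (21) and (22) give, in every $L^p$ with $p<\infty$,

$$\frac{\overleftarrow a_\pm}{\sqrt\kappa}\to\pm\overleftarrow U,\qquad
\frac{\overrightarrow a_\pm}{\sqrt\kappa}\to\pm\overrightarrow U\qquad(\kappa\to0), \tag{26}$$

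where $\overleftarrow U=\int(\bar g(-s)-\bar g(0))\,\Pi(ds)$ and $\overrightarrow U=\int(\bar g(s)-\bar g(0))\,\Pi(ds)$.

Take expectations in (24), divide by $T$, and let $T\to\infty$, using (21) for domination. The two signs contribute equally, so $j=\lim J_T(\xi)/T$ satisfies

$$j=E_+e^{-\xi_0}(1+\overleftarrow a_+)(1+\overrightarrow a_+)=E_+e^{-\xi_0}(1+\overleftarrow a_+)=E_+e^{-\xi_0}(1+\overrightarrow a_+).$$

Subtracting the first expression from the sum of the other two cancels the linear terms. The first order expansion (26) therefore suffices to give

$$j=E_+e^{-\xi_0}(1-\overleftarrow a_+\overrightarrow a_+)=1+\kappa Q_n+o(\kappa),\qquad
Q_n=\tfrac12E\bar\xi_0^{\,2}-E\overleftarrow U\overrightarrow U . \tag{27}$$

This bounds $\tilde R$ from above.

For the lower bound, let $\mathcal B_0$ be the past of $B$ at time $0$. Put

$$\alpha^\pm=\tfrac12E_\pm\big[e^{\mp\xi_0}(1+\overleftarrow a_\pm)(1+\overrightarrow a_\pm)\mid\mathcal B_0\big],$$

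and let $\alpha_t^\pm$ be the time shifts of these variables. For an arbitrary control $\xi'$, bound each supremum in $J_T(\xi')$ from below by its value at the time when $X^\pm\mp\xi$ is maximal. The density in (24) and the inequality $\Theta_t\ge\Theta_\infty$ give

$$J_T(\xi')\ge\int_0^TE\big[\alpha_t^+e^{\xi_t-\xi_t'}+\alpha_t^-e^{\xi_t'-\xi_t}\big]dt
\ge2T\,E\sqrt{\alpha^+\alpha^-}=T\Big(j-E\big(\sqrt{\alpha^+}-\sqrt{\alpha^-}\big)^2\Big).$$

By (26), $2\alpha^\pm=1\pm\sqrt\kappa\,\Gamma_n+o(\sqrt\kappa)$ in $L^2$, where $\Gamma_n=E[\overleftarrow U+\overrightarrow U-\bar\xi_0\mid\mathcal B_0]$. Since $|\sqrt{2\alpha}-1|\le|2\alpha-1|$, we conclude that

$$Q_n-2E\Gamma_n^2\le\liminf_{\kappa\to0}\frac{\tilde R-1}\kappa\le\limsup_{\kappa\to0}\frac{\tilde R-1}\kappa\le Q_n . \tag{28}$$

It remains to let $n\to\infty$. The variables $\bar\xi_0$, $\overleftarrow U$ and $\overrightarrow U$ have the transfer functions $(K-1)/(i\omega)$, $-\lambda K/(i\omega)$ and $-\bar\lambda K/(i\omega)$. As $\lambda^2+\lambda=2i\omega$, Parseval's identity gives

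$$Q_n=\frac1{4\pi}\int_{\mathbb R}\frac{|1-K|^2+(\chi-1)|K|^2}{\omega^2}\,d\omega .$$

The variable $\Gamma_n$ corresponds to the causal part of $(1-\chi K)/(i\omega)$. Since $\chi=O(1+|\omega|^{1/2})$, this function converges in $L^2$ to $(1-1/\overline{K_*})/(i\omega)$. The limit is the complex conjugate of the boundary value of $(1/K_*(p)-1)/p$, which lies in the Hardy space $H^2$. Its causal part therefore vanishes, and $E\Gamma_n^2\to0$.

By dominated convergence and Poisson's formula for $K_*$,

$$\lim_{n\to\infty}Q_n=\frac1{2\pi}\int_{\mathbb R}\frac{1-\operatorname{Re}K_*(i\omega)}{\omega^2}\,d\omega
=\frac12\lim_{p\downarrow0}\frac{1-K_*(p)}p=\frac1{2\pi}\int_0^\infty\frac{\log\chi}{\omega^2}\,d\omega .$$

Substitute $8\omega=\sinh2s$, so that $\chi=\cosh s$, and integrate by parts. The last integral becomes $4\int_0^\infty\operatorname{sech}^2s\,ds=4$. Thus $Q_n\to2/\pi$, and (28) gives (25). This completes the proof of (C).

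## 6 Discussion

For the linear systems of Section 2, we have shown that the optimal MTLL is asymptotically $G(\theta)/\Lambda$, so that the gain over the KB filter depends on the system through a single number. The linear case of the model of [1] is

$$dx=\alpha x\,dt+\varepsilon\sigma\,dw,\qquad dy=x\,dt+\varepsilon\rho\,d\nu,\qquad\sigma,\rho>0,$$

and for it

$$\theta=\frac12\Big(1+\frac\alpha{\sqrt{\alpha^2+\sigma^2/\rho^2}}\Big)\in(0,1).$$

In this model the conclusion of [1] holds for the logarithm of the MTLL, but for no choice of parameters does it hold for the MTLL itself. The gain approaches $2$ for strongly unstable signals. For an integrated Brownian motion whose position is measured and tracked, the gain equals $2$, and (5) attains it by adding one state variable to the KB filter.

The gain has a simple explanation. The KB estimate has Brownian fluctuations, which shake the edges of the window across signal trajectories that would otherwise have stayed inside. An offset of order $\varepsilon^2$ suppresses part of this effect, although it is small compared with the root mean square error, which is of order $\varepsilon$. A differentiable signal near either edge moves outward, relative to the predicted motion, at a speed close to $\gamma a/2$. The relay moves the window slightly faster than this, so at each moment one of the two edges is effectively closed.

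We have no closed form for $G(\theta)$ when $0<\theta<1$, including the Brownian signal, for which $\theta=1/2$. In that range the asymptotically optimal filters of Section 4 are built from near-minimizers of (3) and are not explicit. Our proofs also use the independence of the KB error from past measurements, and they do not cover nonlinear models.

## References

[1] E. Fischler and Z. Schuss, Nonlinear filtering with optimal MTLL, arXiv:math/0703524 (2007).

[2] R. E. Kalman and R. S. Bucy, New results in linear filtering and prediction theory, *J. Basic Eng.* 83 (1961).

[3] J. C. Willems, Deterministic least squares filtering, *J. Econometrics* 118 (2004).

[4] B. Z. Bobrovsky and Z. Schuss, A singular perturbation method for the computation of the mean first passage time in a nonlinear filter, *SIAM J. Appl. Math.* 42 (1982).

[5] D. Ezri, B. Z. Bobrovsky and Z. Schuss, The exit problem in optimal non-causal estimation, arXiv:0802.0414 (2008).

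[6] O. Zeitouni and M. Zakai, On the optimal tracking problem, *SIAM J. Control Optim.* 30 (1992).

[7] S. M. Meerkov and T. Runolfsson, Residence time control, *IEEE Trans. Automat. Control* 33 (1988).

[8] P. Dupuis and H. J. Kushner, Minimizing escape probabilities: a large deviations approach, *SIAM J. Control Optim.* 27 (1989).

[9] J. Pickands III, Upcrossing probabilities for stationary Gaussian processes, *Trans. Amer. Math. Soc.* 145 (1969). See also M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, 1983, Ch. 12.

[10] A. B. Dieker and B. Yakir, On asymptotic constants in the theory of extremes for Gaussian processes, *Bernoulli* 20 (2014).

[11] K. Dębicki, Ruin probability for Gaussian integrated processes, *Stochastic Process. Appl.* 98 (2002).

[12] K. Dębicki, S. Engelke and E. Hashorva, Generalized Pickands constants and stationary max-stable processes, *Extremes* 20 (2017).

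[13] M. Delorme, A. Rosso and K. J. Wiese, Pickands' constant at first order in an expansion around Brownian motion, *J. Phys. A* 50 (2017).

[14] K. Bisewski, K. Dębicki and T. Rolski, Derivatives of sup-functionals of fractional Brownian motion evaluated at $H=1/2$, *Electron. J. Probab.* 27 (2022).

[15] V. E. Beneš, L. A. Shepp and H. S. Witsenhausen, Some solvable stochastic control problems, *Stochastics* 4 (1980).

[16] A. N. Bishop and P. Del Moral, On the stability of Kalman–Bucy diffusion processes, *SIAM J. Control Optim.* 55 (2017).

[17] A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, *Math. USSR Sb.* 22 (1974).

[18] D. Down, S. P. Meyn and R. L. Tweedie, Exponential and uniform ergodicity of Markov processes, *Ann. Probab.* 23 (1995).
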